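# Optimal 2-3 Hierarchies in the Maximum Norm, and a Dichotomy for Pyramidal, Bounded-Overlap and Agglomerative Clustering Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding the classification closest to a given dissimilarity in the maximum norm, when clusters may overlap. This paper makes two contributions. First, an optimal 2-3 hierarchy on $n$ objects can be computed in $\mathcal O(n^5\log n)$ operations. Secondly, we classify the clustering models (classes of set systems closed under restriction, pruning and grafting) that are pyramidal, or have a bounded number of overlaps per cluster, or allow overlapping clusters to be merged. Such a model induces the dissimilarities of the hierarchies, or those of the 2-3 hierarchies, or all dissimilarities, or else its optimal error is NP-hard to approximate within any factor below $3/2$. In particular, unless P = NP, the 2-3 hierarchies are the only pyramidal model with overlaps that can be fitted optimally in this norm in polynomial time.

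## 1 Motivations

In a 2-3 hierarchy, each cluster may properly intersect at most one other cluster (Bertrand (2002, 2008)). Chelcea et al. (2005) gave an $\mathcal O(n^2\log n)$ agglomerative algorithm, the 2-3 AHC, for building these structures, and left open the quality of its output. This raises two questions. Can the *best* 2-3 hierarchy be computed? And is there a reason to stop at one overlap per cluster?

We measure quality in the maximum norm, where the best hierarchy is computable in polynomial time (Farach et al. (1995), Chepoi and Fichet (2000)). For the sum of absolute errors, even hierarchies are NP-hard to fit (Křivánek and Morávek (1986)). For pyramids, the maximum norm problem is NP-hard (Chepoi et al. (2009)) and admits a factor 16 approximation (Chepoi and Seston (2011)). For 2-3 hierarchies, the closest result we know is due to Bertrand and Brucker (2007). They compute a solution that is maximal among those lying below the data, a property that does not concern the size of the error.

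Section 2 gives the definitions and states our two theorems. The exact algorithm is derived in Section 3, and the other models are analysed in Section 4. Section 5 describes what remains open.

## 2 The 2-3 hierarchies and the fitting problem

Throughout, $E$ is a set of $n$ objects. A *dissimilarity* $\delta$ gives a nonnegative value to each unordered pair of distinct objects.

### 2.1 Systems of clusters

A *system* on $E$ is a collection $\mathcal C$ of nonempty subsets, called *clusters*, which contains $E$ and the singletons and is closed under nonempty intersections. Two clusters *overlap* (properly intersect) if they meet and neither contains the other. A system is:

- a *hierarchy* if no two clusters overlap;
- a *2-3 hierarchy* if each cluster overlaps at most one other;
- a *pyramid* if its clusters are intervals of some linear order on $E$.

We write $\langle x,y\rangle$ for the smallest cluster containing $x$ and $y$. A *height* is a map $f:\mathcal C\to\mathbf R^+$ that vanishes on singletons and satisfies $f(X)\le f(Y)$ whenever $X\subseteq Y$. It *induces* the dissimilarity $d(x,y)=f(\langle x,y\rangle)$. The *error* of $(\mathcal C,f)$ is
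$$\max_{x\ne y}|d(x,y)-\delta(x,y)|.$$
We do not ask $f$ to be a weak index, since the usual refinement step leaves $d$ unchanged.

**Fact 2.1** The $d$-diameter of $\langle x,y\rangle$ equals $d(x,y)$, so heights may always be taken to be diameters. For a nonempty $F\subseteq E$, the nonempty sets $X\cap F$ with $X\in\mathcal C$ form a system, the *trace* of $\mathcal C$ on $F$. With diameters as heights, it induces the restriction of $d$ to $F$.

**Fact 2.2** Suppose that two or three clusters $X_i$ overlap pairwise and overlap no other cluster. Let $U$ be their union, and call *cells* the classes of objects of $U$ that belong to the same $X_i$. Then any other cluster $Z$ meeting $U$ contains $U$ or lies in a cell.

Indeed, if $Z$ contains some $X_i$, it meets every other $X_j$ without lying in it, and so contains it. Otherwise, $Z$ is contained in or disjoint from each $X_i$.

Our first result is the following.

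**Theorem 1** *Given dissimilarities $\ell\le u$ on $E$, one can find in $\mathcal O(n^5)$ operations a 2-3 hierarchy and a height with $\ell\le d\le u$, or decide that none exists. Given $\delta$, one can find a 2-3 hierarchy and a height of minimum error in $\mathcal O(n^5\log n)$ operations.*

### 2.2 From 2-3 hierarchies to clustering models

A *model* is a class $\mathcal M$ of systems which is invariant under renaming of objects, contains the system on two objects, and is closed under three operations:

1. **Restriction**: take the trace on a nonempty subset.
2. **Pruning**: delete clusters, provided that a system remains.
3. **Grafting**: given members $\mathcal C$ on $E$ and $\mathcal D$ on a disjoint set $F$, replace an object of $E$ by $F$ in all clusters of $\mathcal C$, and add the clusters of $\mathcal D$.

We consider three ways of generalizing the 2-3 hierarchies. A model:

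- is *pyramidal* if all its members are pyramids;
- has *bounded overlap* if, for some $k$, every cluster of every member overlaps at most $k$ others;
- is *agglomerative* if, whenever $X$ and $Y$ overlap in a member $\mathcal C$, some member on the same objects contains $\mathcal C\cup\{X\cup Y\}$.

The last condition says that the intermediate merge of Chelcea et al. (2005) is allowed. Hierarchies and 2-3 hierarchies have all three properties, and the class of all pyramids is agglomerative.

Let $\mathrm{opt}_{\mathcal M}(\delta)$ be the least error of a member of $\mathcal M$ equipped with a height. We call $\mathcal M$ *hard* if it is NP-hard to distinguish $\mathrm{opt}_{\mathcal M}(\delta)\le1$ from $\mathrm{opt}_{\mathcal M}(\delta)\ge 3/2$, even when $\delta$ takes its values in $\{1,\dots,5\}$.

**Theorem 2** *Let $\mathcal M$ be a model that is pyramidal, or has bounded overlap, or is agglomerative. Then one of the following holds:*

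*(a) $\mathcal M$ is the class of hierarchies;*

*(b) $\mathcal M$ contains the 2-3 hierarchies and induces exactly the same dissimilarities;*

*(c) $\mathcal M$ is the class of all systems, and fits every dissimilarity without error;*

*(d) $\mathcal M$ is hard.*

*In cases (a), (b) and (c), an optimal fit is computable in polynomial time. Moreover, every pyramidal model other than the hierarchies and the 2-3 hierarchies is hard. So is, for each fixed $k\ge2$, the model of all systems in which each cluster overlaps at most $k$ others.*

Hardness for the class of all pyramids does not pass to its subclasses, so the pyramidal case does not follow from Chepoi et al. (2009). In our reductions, positive instances are fitted using one fixed small system, while negative instances defeat the whole model.

## 3 Proposition of an exact algorithm

Fix $\ell\le u$. A nonempty set $F\subseteq E$ is *feasible* if some 2-3 hierarchy on $F$ has a height with $\ell\le d\le u$ on $F$. By Fact 2.1, nonempty subsets of feasible sets are feasible.

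Let $c(F)$ be the maximum of $\ell$ on $F$, with $c(F)=0$ for a singleton. Replacing $f$ by $\min(f,c(F))$ preserves both bounds. We may therefore assume that every solution on $F$ satisfies $f(F)=c(F)$.

### 3.1 The splitting step

**Proposition 3.1** *Let $\mathcal C$ be a 2-3 hierarchy on $F$, with $|F|\ge2$. Then $F$ is a disjoint union $A\cup Y\cup B$, with $A$ and $B$ nonempty, such that the clusters lying in none of the three parts are exactly $F$ and, when $Y\neq\emptyset$, the sets $A\cup Y$ and $B\cup Y$.*

Proof: Let $X$ be maximal among the clusters other than $F$. If $X$ overlaps no cluster, take $A=X$, $B=F\setminus X$ and $Y=\emptyset$.

Otherwise, let $X'$ be the cluster it overlaps, and put $U=X\cup X'$. By maximality, $F$ is the only cluster containing $U$. If $U\ne F$, take $A=U$, $B=F\setminus U$ and $Y=\emptyset$. If $U=F$, take $A=X\setminus X'$, $Y=X\cap X'$ and $B=X'\setminus X$. Fact 2.2 gives the conclusion in both cases. □

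Put $c=c(F)$. A *split* of $F$ is a disjoint union $F=A\cup Y\cup B$, with $A$ and $B$ nonempty, together with numbers $a,b\le c$ such that:

($\alpha$) $c(A\cup Y)\le a$ and $c(B\cup Y)\le b$;

($\beta$) $u\ge a$ on $A\times Y$, $u\ge b$ on $B\times Y$, and $u\ge c$ on $A\times B$.

**Proposition 3.2** *A feasible set with at least two objects has a split. For any split of a set $F$, the set $F$ is feasible if and only if the nonempty parts of that split are feasible.*

Proof: Apply Proposition 3.1 to a solution on $F$. On $A\times B$ we have $u\ge d=f(F)=c$. If $Y=\emptyset$, take $a=b=c$. Otherwise, take $a=f(A\cup Y)$ and $b=f(B\cup Y)$. Then $\ell\le d$ gives ($\alpha$). Since $d=a$ on $A\times Y$ and $d=b$ on $B\times Y$, the bound $d\le u$ gives ($\beta$).

For the second assertion, the parts of a feasible set are feasible. Conversely, take solutions on the nonempty parts and add the cluster $F$ at height $c$. If $Y\ne\emptyset$, also add $A\cup Y$ at height $a$ and $B\cup Y$ at height $b$. These two clusters form the only new overlapping pair, and their intersection $Y$ is a cluster. We thus have a 2-3 hierarchy. By ($\alpha$), the heights are monotone and $d\ge\ell$. By ($\beta$), $d\le u$. □

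Any split will therefore do, and no backtracking is needed. This is the top-down principle used for trees by Aho et al. (1981). It remains to find a split when $Y$ cannot be empty.

**Proposition 3.3** *For $|F|=m\ge2$, one can find a split of $F$, or decide that there is none, in $\mathcal O(m^4)$ operations.*

Proof: Consider the graph of the pairs of $F$ with $u<c$. If it is disconnected, take one component as $A$, the rest as $B$, and $a=b=c$.

Suppose that it is connected and that a split exists. Let $a'$ be the least value of $u$ on $A\times(F\setminus A)$. Then $a\le a'$ by ($\beta$), and $a'<c$ by connectivity. Replacing $a$ by $a'$ preserves ($\alpha$) and ($\beta$), and we treat $b$ likewise.

A minimum spanning tree for $u$ contains a lightest edge of every cut. Hence it suffices to try the at most $(m-1)^2$ ordered pairs $(a,b)$ of edge weights of one such tree. All these weights are smaller than $c$.

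Fix a pair $x_0,z_0$ with $\ell(x_0,z_0)=c$. By ($\alpha$), one of them is in $A$ and the other in $B$. By symmetry, we may require $x_0\in A$ and $z_0\in B$.

For given $(a,b)$, let the Boolean variables $A_x$ and $B_x$ mean $x\in A$ and $x\in B$. We impose $A_{x_0}$, $B_{z_0}$, and $\neg A_x\vee\neg B_x$ for every $x$. For every ordered pair of distinct objects, we add each clause whose condition holds:

| Condition | Clause |
|---|---|
| $\ell(x,y)>a$ | $B_x\vee B_y$ |
| $\ell(x,y)>b$ | $A_x\vee A_y$ |
| $u(x,y)<a$ | $\neg A_x\vee A_y$ |
| $u(x,y)<b$ | $\neg B_x\vee B_y$ |
| $u(x,y)<c$ | $\neg A_x\vee\neg B_y$ |

The first two rows are equivalent to ($\alpha$). Since $a,b\le c$, the last three are together equivalent to ($\beta$). This 2-SAT formula has $\mathcal O(m^2)$ clauses and is solved in linear time (Aspvall et al. (1979)). □

### 3.2 The algorithm and its complexity

We need one more fact, whose analogue for pyramids appears in Chepoi and Seston (2011).

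**Fact 3.4** The minimum error is one of the $\mathcal O(n^4)$ numbers $\frac12|\delta(z,w)-\delta(x,y)|$.

Indeed, fix a system, and let $\varepsilon\geq 0$ be the maximum of $\frac12(\delta(z,w)-\delta(x,y))$ over all pairs with $\{z,w\}\subseteq\langle x,y\rangle$. For such pairs $d(z,w)\le d(x,y)$, so every height has error at least $\varepsilon$. The height $f(X)=\max(0,\operatorname{diam}_\delta X-\varepsilon)$ has error at most $\varepsilon$.

**Exact 2-3 fitting algorithm:**

1. **Initialization**: Sort the values of Fact 3.4. Run a binary search on them, testing a value $\varepsilon$ by steps 2–4.
2. **Bounds**: Put $\ell=\max(0,\delta-\varepsilon)$ and $u=\delta+\varepsilon$. Start from the single part $E$.
3. **Split**: While some part has at least two objects, replace it by the nonempty parts of a split. If it has no split, reject $\varepsilon$.
4. **Assembly**: When all parts are singletons, accept $\varepsilon$ and build a solution as in Proposition 3.2.
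5. **Output**: Return the solution for the least accepted $\varepsilon$.

Proof of Theorem 1: By Proposition 3.2, steps 3 and 4 decide feasibility for arbitrary bounds $\ell\le u$. They search for at most $n-1$ splits, each at cost $\mathcal O(n^4)$. Feasibility is monotone in $\varepsilon$, so $\mathcal O(\log n)$ tests find the minimum error. □

## 4 Complexity analysis of the other models

### 4.1 Specifications

A *pattern* is a family of subsets of a finite set $V$. It *occurs* in a system if $V$ can be identified with a set of objects so that every subset of the family is the trace of a cluster. A model *contains* a pattern if the pattern occurs in one of its members. By restriction and pruning, the smallest system on $V$ including the pattern is then a member.

Writing $234$ for $\{2,3,4\}$, we use the patterns
$$S_k=\{01,02,\dots,0k\},\qquad P=\{12,23,34\},$$
$$Q=\{12,23,234\},\qquad W=\{12,13,234\}.$$

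In the reductions, a pair is called *tight*, *near*, *free*, *loose* or *far* when its $\delta$-value is $1$, $2$, $3$, $4$ or $5$ respectively. Pairs that are not mentioned are free. The next two facts serve for the two directions of each reduction.

**Fact 4.1** Every model contains all hierarchies. This follows by induction from Proposition 3.1, by grafting into the system on two objects and pruning.

Now let a member of $\mathcal M$ induce $d_0$ on $V$, with values in $\{2,3,4\}$, and let $\varphi:E\to V$ be any map. Restrict to $\varphi(E)$ and graft a hierarchy on each fibre. We obtain a member of $\mathcal M$ on $E$ with $d(x,y)=d_0(\varphi x,\varphi y)$ whenever $\varphi x\ne\varphi y$. Inside the fibre of $v$, we may use any heights not exceeding $\min_{v'\neq v}d_0(v,v')$.

Unless stated otherwise, $d=2$ inside fibres. When $d_0$ comes from a pattern, $V$ has height $4$. The error is at most $1$ provided that:

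- $d=2$ on tight pairs and $d\le3$ on near pairs;
- $d\ge3$ on loose pairs and $d=4$ on far pairs.

**Fact 4.2** Consider a fit of error less than $3/2$. Call a cluster *low* if its height is below $5/2$, and *moderate* if it is below $7/2$. Then:

- every tight pair lies in a low cluster, and every near pair in a moderate one;
- no low cluster contains a loose pair, and no moderate cluster contains a far pair.

A *threshold graph* of $\mathcal M$ is the graph of the pairs with $d<t$, where $t>0$ and $d$ is induced by a member of $\mathcal M$. For a fit of error less than $3/2$, we denote by $G$ the threshold graph with $t=7/2$. Near pairs are edges of $G$, and far pairs are not.

**Fact 4.3** Induced subgraphs of threshold graphs are threshold graphs, by Fact 2.1. For every edge $xy$, the cluster $\langle x,y\rangle$ is a clique. Hence the edges of any triangle-free induced subgraph form a pattern contained in $\mathcal M$.

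We reduce from three NP-complete problems (Garey and Johnson (1979)): $k$-colouring for fixed $k\ge3$, 2-colouring of 3-uniform hypergraphs, and 3-SAT with three distinct variables per clause. Proposition 4.11 uses a fourth problem, stated there.

### 4.2 Models without the four patterns

**Proposition 4.4** *Suppose that none of $S_3$, $P$, $Q$ occurs in a system, and that a cluster $A$ overlaps two distinct clusters $B$ and $C$. Then:*

*(i) $A$, $B$, $C$ overlap pairwise, and $A\cap B\cap C=\emptyset$;*

*(ii) at most one of them has a private object, that is, an object outside the other two;*

*(iii) no other cluster overlaps any of them.*

We call such a triple a *triangle*.

Proof: Suppose first that $A$ contains objects $x\in B\cap C$ and $y\notin B\cup C$. If there are $b\in B\setminus(A\cup C)$ and $c\in C\setminus(A\cup B)$, then $S_3$ occurs on $(x,y,b,c)$. Otherwise, the nonempty sets $B\setminus A$ and $C\setminus A$ are nested, so they share an object $z$. By symmetry, we may take $w\in B\setminus C$.

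- If $w\notin A$, the clusters $A$, $C$, $B$ give $Q$ on $(y,x,z,w)$.
- If $w\in A$, the clusters $C$, $A\cap B$, $A$ give $Q$ on $(z,x,w,y)$.

Hence $A\cap B\cap C=\emptyset$ or $A\subseteq B\cup C$. In both cases there are $x\in(A\cap B)\setminus C$ and $y\in(A\cap C)\setminus B$. Private objects $b$ of $B$ and $c$ of $C$ would give $P$ on $(b,x,y,c)$. So $B\setminus A$ and $C\setminus A$ are nested and share an object $z$, and $B$ overlaps $C$.

If an object $t$ belonged to all three clusters, their pairwise intersections would give $S_3$ on $(t,x,y,z)$. This proves (i). The three clusters now play symmetric roles, so the preceding argument with $P$ proves (ii).

Suppose finally that a fourth cluster $D$ overlaps $A$. By (i), it also overlaps $B$ and $C$, and no object lies in three of the four clusters. An object of $A\cap D$ is then private to $A$ in the triangle $A,B,C$. An object of $B\cap D$ is private to $B$. This contradicts (ii). □

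**Proposition 4.5** *A model containing none of $S_3$, $P$, $Q$, $W$ satisfies (a) or (b) of Theorem 2. If it is pyramidal, it is the class of hierarchies or the class of 2-3 hierarchies.*

Proof: If no member has overlapping clusters, (a) follows from Fact 4.1. Otherwise the model contains $\{12,23\}$. By Proposition 3.1 and induction, grafting and pruning then produce every 2-3 hierarchy.

Conversely, take a member, with diameters as heights. If it is not a 2-3 hierarchy, it has a triangle $A,B,C$. This is impossible in a pyramid, since pairwise intersecting intervals have a common point.

In general, choose one object in each pairwise intersection of the triangle. Together with a private object, they would carry $W$. So each object of $U=A\cup B\cup C$ lies in exactly two of the three clusters, and each pair of $U$ lies in at least one. Thus $U$ has the same diameter as one of them, say $C$.

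Delete $C$, and add $U$ if it is absent. By Fact 2.2, the result is a system, and $U$ overlaps no cluster. The only change in the clusters $\langle x,y\rangle$ is that $C$ becomes $U$, so $d$ is unchanged. One triangle has disappeared and the others are unaffected. Repeating this operation gives a 2-3 hierarchy inducing $d$. □

### 4.3 The patterns $S_k$, $Q$ and $W$

The three propositions of this subsection hold for arbitrary models.

**Proposition 4.6** *A model containing $S_k$ but not $S_{k+1}$, where $k\ge3$, is hard.*

Proof: Given a graph, take its vertices as objects and declare its edges far. Add an object $o$ near to every vertex.

From a $k$-colouring, map $o$ to $0$ and each vertex to its colour. Give height $3$ to the sets of $S_k$. Fact 4.1 yields error at most $1$.

Conversely, in a fit of error less than $3/2$, the clusters $\langle o,v\rangle$ contain no edge of the given graph. Take a minimal subfamily of them covering its vertices, say with $m$ members. Each member has a vertex lying in no other, so $S_m$ occurs. Hence $m\le k$, and the graph is $k$-colourable. □

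**Proposition 4.7** *A model containing $Q$, but neither $S_3$ nor $P$, is hard.*

Proof: Given a 3-SAT formula, create objects $p,o,r$, and objects $v_i,q_i,w_i$ for each occurrence $i$ of a literal. We impose the following:

- $o$ is near to every other object, and $pr$ is far;
- each $v_iq_i$ is tight, and each $q_iw_i$ is far;
- for a clause with occurrences $i,j,k$, consecutive objects of the path $p,v_i,v_j,v_k,r$ are near;
- if $i$ and $j$ carry opposite literals, the four pairs of $\{v_i,q_i\}\times\{v_j,q_j\}$ are loose.

*From an assignment to a fit.* Give the sets $12$, $23$, $234$ the heights $3$, $2$, $3$. Map $(p,o,r)$ to $(1,2,4)$. In each clause select one true occurrence. Map $(v_i,q_i,w_i)$ to:

- $(2,3,1)$ for the selected occurrence;
- $(1,1,4)$ for the earlier occurrences on the path;
- $(4,4,1)$ for the later ones.

Inside the fibres of $1$ and $4$, put $d=2$ on tight pairs and $d=3$ on all other pairs. This is allowed by Fact 4.1, since the tight pairs are disjoint. The conditions on tight, near and far pairs then hold. Opposite occurrences are never both selected, so each loose pair has an object in the fibre of $1$ or $4$, and receives $d\ge3$.

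*From a fit to an assignment.* By Fact 4.3, $G$ has no induced claw, four-vertex path or four-cycle. Since $o$ is adjacent to everything and there is no claw, every object is equal or adjacent to $p$ or to $r$. Let $Y$ be the set of their common neighbours. The remaining objects form a set $L$, consisting of $p$ and its other neighbours, and a similar set $R$ for $r$. We have:

- $L$ and $R$ are cliques, since otherwise there is a claw centred at $o$;
- $Y$ is a clique, since otherwise there is an induced four-cycle through $p$ and $r$;
- each $y\in Y$ is adjacent to each $x\in L$, since otherwise $x,p,y,r$ is an induced path, and likewise for $R$;
- no $x\in L$ is adjacent to any $y\in R$, since otherwise $p,x,y,r$ is an induced path.

Consequently, every clause path contains some $v_i\in Y$. Also, every $q_i$ has a non-neighbour, and so lies in $L\cup R$. It remains to show that $v_i$ and $v_j$ cannot both be in $Y$ when $i$ and $j$ are opposite.

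Suppose they are. The low cluster $\langle q_i,v_i\rangle$ contains neither $v_j$ nor $q_j$, and symmetrically. Choose $s\in\{p,r\}$ not adjacent to $q_i$. The clique $\langle q_i,v_i\rangle$ excludes $s$, and the cliques $\langle v_i,s\rangle$ and $\langle s,v_j\rangle$ exclude $q_i$. One of the last two must contain both $v_i$ and $v_j$, since otherwise $P$ occurs on $(q_i,v_i,s,v_j)$.

Hence $q_i\notin\langle v_i,v_j\rangle$, and by symmetry $q_j\notin\langle v_i,v_j\rangle$. But then $P$ occurs on $(q_i,v_i,v_j,q_j)$, a contradiction. The literals with $v_i\in Y$ are therefore consistent, and they satisfy the formula. □

**Proposition 4.8** *A model containing $W$, but none of $S_3$, $P$, $Q$, is hard.*

Proof: Given a 3-SAT formula, create objects $a_1,\dots,a_4$, two literal objects $z,\bar z$ for each variable, and one object for each occurrence of a literal. We impose the following:

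- $a_1a_2$ and $a_1a_3$ are tight, $a_2a_3$ is loose, $a_2a_4$ is near, and $a_1a_4$ is far;
- for each variable, $za_2$, $\bar za_3$ and $z\bar z$ are tight;
- each occurrence is near to its literal;
- the three occurrences of a clause are pairwise loose.

*From an assignment to a fit.* Give the sets $12$, $13$, $234$ the heights $2$, $2$, $3$, and map $a_i$ to $i$. Map $(z,\bar z)$ to $(2,1)$ if the variable is true, and to $(1,3)$ otherwise. In each clause, map one true occurrence to $4$ and the other two to $2$ and $3$. Fact 4.1 yields error at most $1$.

*From a fit to an assignment.* The clusters $A=\langle a_1,a_2\rangle$ and $B=\langle a_1,a_3\rangle$ are low, and $C=\langle a_2,a_4\rangle$ is moderate. Hence $a_3,a_4\notin A$, $a_2,a_4\notin B$ and $a_1\notin C$. So $A$ overlaps the distinct clusters $B$ and $C$, and the three form a triangle in which $a_4$ is private to $C$.

By Proposition 4.4, their union $U$ has exactly four cells:
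$$E_1=A\cap B,\quad E_2=A\cap C,\quad E_3=B\cap C,\quad E_4=C\setminus(A\cup B),$$
with $a_i\in E_i$. No moderate cluster contains $U$. By Fact 2.2, a moderate cluster meeting $U$ is therefore $A$, $B$ or $C$, or lies in a cell. Moreover $C$ is not low, since it contains $a_2$ and $a_3$.

The tight pairs force $z\in E_1\cup E_2$ and $\bar z\in E_1\cup E_3$, with at least one of them in $E_1$. The literals outside $E_1$ are thus consistent.

Each occurrence is near to its literal, and so lies in $U$. The low clusters $A$ and $B$ each contain at most one occurrence of a given clause. Some occurrence of that clause therefore lies in $E_4$, and its literal lies outside $E_1$. Hence the formula is satisfiable. □

### 4.4 The pattern $P$

We use the characterization of Wegner (1967): a graph is a proper interval graph if and only if it has no induced claw, net, tent, or cycle of length at least four. The *net* is a triangle $xyz$ with pendant edges $xx'$, $yy'$, $zz'$. The *tent* is the union of the triangles $xyz$, $x'yz$, $xy'z$ and $xyz'$.

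**Proposition 4.9** *If an agglomerative model does not contain $S_3$, all its threshold graphs are interval graphs.*

Proof: By Fact 4.3, it suffices to show that none of the forbidden graphs is a threshold graph. Suppose that one is. Each of its edges lies in a cluster that is a clique. Using the agglomerative property repeatedly, enlarge the system to a member closed under unions of intersecting clusters. We find $S_3$ in each case.

*Claw.* Its three edges are clusters.

*Cycle $v_1,\dots,v_m$ with $m\ge4$.* Its edges are clusters. So are the unions $\{v_1,v_2,v_3\}$ and $\{v_3,\dots,v_m,v_1\}$, and their intersection $\{v_1,v_3\}$. Hence $S_3$ occurs on $(v_1,v_2,v_3,v_m)$.

*Net.* The pendant edges are clusters. The set $T=\{x,y,z\}$ is the union of cliques containing $xy$ and $yz$, and so is a cluster. The clusters $T\cup\{x'\}$, $T\cup\{y'\}$, $T\cup\{z'\}$ give $S_3$ on $(x,x',y',z')$.

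*Tent.* The set $X=\{x',y,z\}$ is the union of cliques containing $x'y$ and $x'z$, and so is a cluster. The same holds for $Y=\{x,y',z\}$ and $Z=\{x,y,z'\}$. Then $(X\cup Y)\cap(X\cup Z)=X\cup\{x\}$ is a cluster. With $Y$ and $Z$, it gives $S_3$ on $(x,x',y',z')$. □

The next proof encodes truth values by the order of two intervals, as Golumbic and Shamir (1993) did for the interval sandwich problem. We need in addition that positive instances be fitted by the single pattern $P$.

**Proposition 4.10** *A model that contains $P$, and whose threshold graphs are all interval graphs, is hard.*

Proof: Take a 3-uniform hypergraph. For each vertex $x$, create a far pair $t_x,t'_x$. For each edge, cyclically ordered as $(x,y,z)$, create three new far pairs $w_x,w'_x$; $w_y,w'_y$; $w_z,w'_z$. Declare near:

- the pairs $w_vt_v$ and $w'_vt'_v$, for $v\in\{x,y,z\}$;
- the pairs $w'_xw_y$, $w'_yw_z$ and $w'_zw_x$.

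*From a colouring to a fit.* Give height $3$ to the sets of $P$. Map $(t_x,t'_x)$ to $(1,4)$ if $x$ is red, and to $(4,1)$ if it is blue. For an edge coloured red, red, blue, map
$$(w_x,w'_x,w_y,w'_y,w_z,w'_z)\longmapsto(1,3,2,4,4,1).$$
The other non-monochromatic edges are treated by rotation and by the reflection $i\mapsto5-i$. Images of near pairs differ by at most $1$, and images of far pairs by at least $2$. Fact 4.1 applies.

*From a fit to a colouring.* Represent $G$ by intervals, and write $s<s'$ if the interval of $s$ is entirely to the left of that of $s'$. There is no cyclic sequence of pairs $s_i<s'_i$ with each $s'_i$ adjacent to $s_{i+1}$. Indeed, the right endpoints of the $s_i$ would increase strictly around the cycle. The mirror statement also holds.

Applied to two pairs, this shows that $w_x<w'_x$ if and only if $t_x<t'_x$. Applied to the three pairs of an edge, it shows that they do not all have the same direction. Colouring $x$ red exactly when $t_x<t'_x$ thus leaves no edge monochromatic. □

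For bounded overlap, we use the following theorem of Barto et al. (2009). Let $D$ be a finite digraph with no sources and no sinks, which does not retract to a disjoint union of directed cycles. Then it is NP-complete to decide whether a given digraph has a homomorphism to $D$.

Sandwich problems with one fixed finite target were classified by Barsukov and Guzmán-Pro (2026). A model has infinitely many members, so we must first force every fit onto a single target.

**Proposition 4.11** *A model of bounded overlap that contains $P$ is hard.*

Proof: Let $k$ be the bound. Call two vertices *twins* if they have the same closed neighbourhood. Let $\mathcal H$ be the class of threshold graphs of the model which have no twins, have an induced four-vertex path, and have a vertex within distance two of all others. The four-vertex path belongs to $\mathcal H$, since the model contains $P$.

*The graphs of $\mathcal H$ have bounded size.* Consider the maximal clusters among those of height below the threshold. Two objects are adjacent exactly when they share one of these clusters, and each of these clusters meets at most $k$ others. By the distance condition, all are reached from one of them by at most three successive intersections. Their number is therefore at most $(k+1)^3$. Objects lying in the same ones are twins, so the number of vertices is bounded.

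Fix $H\in\mathcal H$ with the largest number of vertices. Let $o$ be a vertex within distance two of all others, and let $1,2,3,4$ be an induced path.

*A digraph $D$.* Its vertices are the ordered pairs $(x,y)$ of equal or adjacent vertices of $H$, where both $x$ and $y$ have a non-neighbour. It has an arc $(x,y)\to(x',y')$ when $x$ and $y'$ are distinct and non-adjacent.

There is no loop. There is no sink, since $(x,y)\to(z,z)$ for a non-neighbour $z$ of $x$, and similarly no source. Finally, $D$ has the closed walks
$$(1,1)\to(4,4)\to(1,1),\qquad (1,1)\to(2,3)\to(4,4)\to(1,1).$$
Their lengths are coprime, so $D$ does not retract to a disjoint union of directed cycles. Homomorphism to $D$ is therefore NP-complete.

*The reduction.* Let $\Gamma$ be a digraph, which we may assume loopless. We build the instance as follows:

- take a copy of $H$, with edges near and non-edges far;
- for each vertex $v$ of $\Gamma$, add a near pair $x_v,y_v$, a new object far from $x_v$, and a new object far from $y_v$;
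- for each arc $v\to w$, declare $x_vy_w$ far;
- for each object added so far outside $H$, add a companion near to it and to $o$.

A homomorphism $\Gamma\to D$ gives images in $H$ to all $x_v$ and $y_v$. Extend this map by the identity on $H$, by non-neighbours for the new far objects, and by the distance condition for the companions. Near pairs go to equal or adjacent vertices, and far pairs to distinct non-adjacent ones. In a system defining $H$, give height $3$ to the non-singleton clusters below the threshold, and height $4$ to the other non-singleton clusters. Fact 4.1 yields error at most $1$.

Conversely, take a fit of error less than $3/2$. The graph $G$ contains $H$ as an induced subgraph, and all its vertices are within distance two of $o$. Keep one vertex in each twin class of $G$, including all vertices of $H$. The resulting graph belongs to $\mathcal H$, so it equals $H$ by maximality. Every object $x$ is thus equal to, or a twin of, a vertex $\psi(x)$ of $H$. The map $v\mapsto(\psi(x_v),\psi(y_v))$ is a homomorphism from $\Gamma$ to $D$. □

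### 4.5 Proof of Theorem 2

*Case 1: $\mathcal M$ contains every $S_k$.* Then $\mathcal M$ does not have bounded overlap. Nor is it pyramidal: among three intervals with a common point, one is covered by the other two, so $S_3$ occurs in no pyramid. Hence $\mathcal M$ is agglomerative.

Starting from $S_n$ and taking unions, we obtain a member containing $\{0\}\cup X$ for every $X\subseteq\{1,\dots,n\}$. Restriction and pruning give every system on $n$ objects. Any $\delta$ is fitted exactly by taking all pairs as clusters. So (c) holds.

*Case 2: $\mathcal M$ contains $S_3$, but not every $S_k$.* Proposition 4.6 applies.

*Case 3: $\mathcal M$ contains $P$, but not $S_3$.* If $\mathcal M$ has bounded overlap, Proposition 4.11 applies. Otherwise, $\mathcal M$ is included in an agglomerative model without $S_3$, namely itself or the class of all pyramids. Propositions 4.9 and 4.10 then apply.

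*Case 4: $\mathcal M$ contains neither $S_3$ nor $P$.* If it contains $Q$, Proposition 4.7 applies. If it contains $W$ but not $Q$, Proposition 4.8 applies. Otherwise, Proposition 4.5 gives (a) or (b), as well as the assertion on pyramidal models.

Polynomial solvability follows from Farach et al. (1995) in case (a), from Theorem 1 in case (b), and from the construction above in case (c).

Finally, the systems with at most $k$ overlaps per cluster form a model which contains $S_{k+1}$ but not $S_{k+2}$. For $k\ge2$, it is hard by Proposition 4.6. □

## 5 Conclusions and future work

This work establishes two points: (1) the best 2-3 hierarchy in the maximum norm is computable in polynomial time, which gives an exact reference for assessing the 2-3 AHC, and (2) among pyramidal, bounded-overlap and agglomerative models, inducing any further dissimilarity makes the fit NP-hard, unless the model accepts all systems. Within these three families, and assuming P ≠ NP, one overlap per cluster is thus the exact limit of nontrivial optimal fitting.

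Two questions remain: (1) Can the running time be brought closer to that of the 2-3 AHC? Our algorithm has not been implemented, and we do not claim that its exponent is best possible. (2) Does Theorem 2 hold for all models? Its additional hypothesis was used only in Cases 1 and 3. The weak hierarchies of Bandelt and Dress (1989), for example, contain every $S_k$ without being agglomerative, and are not covered here.
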